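# A Parity Law for the Number of Fixed Cumulant Matrices in Any-Order Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moreau showed that the JADE contrast of any order $R\ge3$ is the joint-diagonalization criterion of $N^{R-2}$ cumulant matrices. We determine how far this number can be reduced when the contractions defining the matrices are fixed before the data are seen. The setting is that of exact cumulants of whitened real mixtures of $N\ge3$ independent sources. To reproduce the contrast for every mixture, $N$ matrices are necessary and sufficient at every odd order, and $N(N+1)/2$ at every even order. At even orders, a matrix can be saved if and only if a relative error of at least $1/(N-1)$ is allowed in the distance of the contrast from its maximum. For a fixed even order and a relative error $\varepsilon\le1/2$, the optimal number is $\min(N/\varepsilon^2,N^2)$, up to factors depending only on the order. The parity law extends to the joint diagonalization of tensors. We also obtain the exact number for every combination of orders of which at most one is even.

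**Index Terms**—Blind source separation, Borsuk–Ulam theorem, contrast function, high order statistics, joint diagonalization, lower bounds.

## I. INTRODUCTION

Since the work of Comon [1] and of Cardoso and Souloumiac [2], many source separation methods have maximized a sum of squared cumulants. The JADE algorithm [2] does so by jointly diagonalizing matrices, and STOTD [3] by jointly diagonalizing third-order tensors. Moreau [4] extended both constructions to cumulants of any order $R\ge3$ and to combinations of orders. The cost of a Jacobi sweep is proportional to the number of matrices, which in his construction is $N^{R-2}$ for $N$ sources.

Two reductions are discussed in [4, Sec. IV-A]. The first uses the symmetry of cumulants, as in [5]. It leaves $N(N+1)/2$ matrices at order four, and in general $\binom{N+R-3}{R-2}$. The second assumes that the mixing model holds and leaves $N$ eigenmatrices, at the price of a preliminary decomposition of the cumulant tensor.

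Later work has followed other routes. The $k$-JADE method [6] selects matrices after a preliminary estimate of the mixture, and it limits the number of sources that may share a kurtosis. Random contractions [7] recover a given mixture with high probability. Compressive ICA [8] preserves distances between fourth-order cumulant tensors of the model by means of random scalar measurements. None of these results says how many matrices the contrast itself requires.

We answer this question for matrices obtained by *fixed* contractions, which must serve for every mixture obeying the model. The answer depends on the order only through its parity: it is $N$ at odd orders and $N(N+1)/2$ at even orders. The constructions are simple, and they improve on the symmetric count at every order above four. The main contributions are the lower bounds. As far as we know, no lower bound superlinear in $N$ was available for this problem at general even orders.

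The exact lower bound rests on the following fact. Every even continuous map from the unit sphere of $\mathbb R^N$ to a space of dimension less than $N(N+1)/2$ sends some orthonormal basis to linearly dependent vectors. We prove it by counting eigenbases modulo two. This device comes from the proofs of the theorems of Rattray and Makeev on orthonormal frames, for which see [9] and [10]. Here the eigenvalues are added to the unknowns.

Two other lines of work are related. Topology gives lower bounds for quantum tomography and phase retrieval [11], [12], which for the recovery of a single vector are linear in $N$. It also gives bounds for $k$-regular maps [13]. These must be independent on *all* $k$-tuples of distinct points, a hypothesis that is not available here.

Section II fixes the model, and Section III turns the question into one about polynomial maps. Exact reproduction of the contrast is treated in Section IV and approximate reproduction in Section V. Section VI gives examples. The longer proofs are in the appendices.

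## II. PROBLEM FORMULATION

After whitening, the observations and the outputs of the separator are

$$x=Va,\qquad y=Hx=Sa,\qquad S=HV,$$

where $V$ and $H$ are real orthogonal $(N,N)$ matrices and $N\ge3$. Independent Gaussian noise does not affect the cumulants used below and is omitted. A *mixture* is a pair $(V,a)$ satisfying the following assumptions.

**A1)** The sources $a_1,\dots,a_N$ are independent, with zero mean, unit power and finite moments up to order $R$.

**A2)** At most one of their $R$th-order cumulants $\kappa_1,\dots,\kappa_N$ is zero.

If $v_1,\dots,v_N$ are the columns of $V$, the $R$th-order cumulant tensor of $x$ is

$$C=\sum_{\ell=1}^N\kappa_\ell\,v_\ell^{\otimes R}.\tag{1}$$

All cumulants in this paper are exact rather than estimated.

Every sufficiently small list of cumulants of orders $3,\dots,R$ belongs to some source satisfying A1. To see this, add to the standard Gaussian density a small polynomial of degree $R$ restricted to $[0,1]$. Its coefficients control the moments of orders $0,\dots,R$, because the Gram matrix of the monomials is invertible. Consequently, an identity or a nonstrict inequality between quadratic forms in $\kappa$ that holds for all mixtures holds for all $\kappa\in\mathbb R^N$.

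We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. The space of real symmetric $(N,N)$ matrices is denoted by $\mathrm{Sym}$, and its dimension by

$$n=N(N+1)/2.$$

## III. CONTRASTS AND FIXED PROBES

### A. Recalls

Let $2\le p<R$ and $d=R-p$. Moreau [4, Prop. 1] proved that

$$\mathcal G(H)=\sum_{i,j_1,\dots,j_d}\mathrm{Cum}[\underbrace{y_i,\dots,y_i}_{p},y_{j_1},\dots,y_{j_d}]^2$$

is a contrast. Its maximizers are the matrices $H$ for which $S$ is a signed permutation. The case $p=2$ is the any-order JADE contrast $\mathcal J_R$, and the case $p=3$ is the any-order STOTD contrast.

Let $O(1),\dots,O(m)$ be real tensors of order $d$, which we call *probes*. Contracting $d$ indices of $C$ with $O(r)$ gives a tensor $T(r)$ of order $p$. If $h_i$ are the rows of $H$, the joint-diagonalization criterion of these tensors is

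$$\mathcal D(H)=\sum_{r=1}^m\sum_{i=1}^N\langle T(r),h_i^{\otimes p}\rangle^2 .\tag{2}$$

By [4, Prop. 4], $\mathcal D=\mathcal G$ when the probes form an orthonormal basis of $N^d$ tensors.

A set of probes acts only through its *probe map*

$$f:\mathbb R^N\to\mathbb R^m,\qquad f_r(u)=\langle O(r),u^{\otimes d}\rangle .$$

Every homogeneous polynomial map of degree $d$ arises in this way. Put

$$\lambda_\ell=\kappa_\ell f(v_\ell),\qquad W_{\ell k}=\sum_iS_{i\ell}^pS_{ik}^p .$$

Substituting (1) in (2) gives

$$\mathcal D(H)=\sum_{\ell,k}W_{\ell k}\langle\lambda_\ell,\lambda_k\rangle,\qquad \mathcal G(H)=\sum_\ell W_{\ell\ell}\,\kappa_\ell^2 .\tag{3}$$

The second formula is the first one for $f(u)=u^{\otimes d}$.

Any improvement on the symmetric count has to use the model. Indeed, suppose that $\mathcal D=\mathcal G$ for every symmetric tensor $C$. Take $C=u^{\otimes R}+t\,v^{\otimes R}$ and $h_1=u$, with $u$ and $v$ arbitrary unit vectors. Comparing the coefficients of $t$ and using continuity gives $\langle f(u),f(v)\rangle=\langle u,v\rangle^d$. This kernel has rank $\binom{N+d-1}{d}$, so at least that many probes are needed.

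### B. Faithful Sets of Probes

Additive constants play no role in a maximization. We therefore compare the losses relative to the separating solution,

$$\Delta_{\mathcal D}(H)=\mathcal D(V^T)-\mathcal D(H),\qquad \Delta_{\mathcal G}(H)=\mathcal G(V^T)-\mathcal G(H).$$

**Definition 1:** A set of probes is *exact* if $\mathcal D=\mathcal G$ for every mixture. For $0\le\varepsilon<1$, it is *$\varepsilon$-faithful* if

$$(1-\varepsilon)\Delta_{\mathcal G}(H)\le\Delta_{\mathcal D}(H)\le(1+\varepsilon)\Delta_{\mathcal G}(H)\tag{4}$$

for every mixture and every orthogonal $H$. The least size of an $\varepsilon$-faithful set is denoted by $M(\varepsilon)$. Its dependence on $N$, $R$ and $p$ is left implicit.

**Definition 2:** The map $f$ is *$\eta$-orthonormal* if, for all orthonormal $u$ and $v$, the Gram matrix of $f(u),f(v)$ has its eigenvalues in $[1-\eta,1+\eta]$.

Let $\gamma_2=1$, and let $\gamma_p=3^p$ for $p\ge3$.

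**Proposition 1:**

1. If $f$ is $\varepsilon$-orthonormal, the probes are $\varepsilon$-faithful.
2. If the probes are $\varepsilon$-faithful, then $f$ is $\gamma_p\varepsilon$-orthonormal and $|f(u)|^2\ge1-\varepsilon$ for every unit vector $u$.

*Proof:* See Appendix A.

By (3), a $0$-orthonormal map gives exact probes. Hence exactness and $0$-faithfulness are equivalent, and $M(0)$ is the least size of an exact set.

## IV. EXACT REPRODUCTION OF THE CONTRAST

### A. Probes of Odd Order

**Proposition 2:** If $d$ is odd, then $M(\varepsilon)=N$ for all $0\le\varepsilon<1$.

*Proof:* The polynomial map $f(u)=|u|^{d-1}u$ is $0$-orthonormal and has $N$ components. Conversely, let $m<N$. Since $f$ is odd, the Borsuk–Ulam theorem gives a unit vector $u$ with $f(u)=0$. By Proposition 1, the probes are not $\varepsilon$-faithful. ∎

The factor $|u|^{d-1}$ corresponds to taking partial traces of $C$, an operation familiar from FOBI [14]. At order five, for instance, the $N$ matrices are

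$$T_{ij}(r)=\sum_k\mathrm{Cum}[x_i,x_j,x_r,x_k,x_k],\qquad r=1,\dots,N.$$

They are as few as the eigenmatrices of [4], and they need no eigendecomposition.

### B. Probes of Even Order

For even $d$, partial traces give the $0$-orthonormal map

$$f(u)=|u|^{d-2}uu^T\in\mathrm{Sym},\tag{5}$$

so that $M(0)\le n$. One might hope to do better at large orders, where probe maps can approximate any even continuous map on the sphere. The next result rules this out.

**Proposition 3:** Let $d$ be even.

1. If $\gamma_p\varepsilon<1/(N-1)$, then $M(\varepsilon)=N(N+1)/2$. In particular, this is the least size of an exact set.
2. For matrices ($p=2$) the threshold is sharp: $M(\varepsilon)<N(N+1)/2$ whenever $\varepsilon\ge1/(N-1)$.
3. If $j\in\{1,\dots,N\}$ and $(\min(2j,N)-1)\gamma_p\varepsilon<1$, then $M(\varepsilon)\ge jN-j(j-1)/2$.

*Proof:* See Appendix B.

The any-order JADE contrast thus needs $N$ matrices at odd orders and $n$ at even orders. For STOTD with $R\ge4$ the parities are exchanged: $N$ tensors are needed at even orders and $n$ at odd orders.

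The obstruction cannot be removed by recombining the matrices after they have been computed.

**Proposition 4:** Let $p=2$ and let $R$ be even. For any $m<N(N+1)/2$ probes, there is a mixture with the following property. No finite set of matrices in the linear span of $T(1),\dots,T(m)$ and $I$ has a joint-diagonalization criterion of the form $c_1\mathcal J_R+c_0$ with $c_1>0$.

*Proof:* See Appendix C.

Here the linear combinations and the constants $c_0,c_1$ may all depend on the mixture.

### C. Cumulants of Mixed Orders

Contrasts of several orders are combined in [4, Sec. IV-C] by pooling their matrices. The statistical properties of such combinations of orders three and four are studied in [15]. We allow the more general possibility that a single matrix involves several orders.

Let $p=2$, and consider a contrast $\sum_j\omega_j\mathcal J_{R_j}$ with distinct orders $R_j\ge3$ and weights $\omega_j>0$. Suppose that $\alpha$ of the orders are odd and $\beta$ are even, and impose A1 and A2 at each order. A *merged matrix* is a sum over $j$ of fixed contractions of the cumulant tensors of orders $R_j$. Let $M_{\rm mix}$ be the least number of merged matrices whose criterion (2) equals the contrast for every mixture.

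**Proposition 5:** If $\beta=0$, then $M_{\rm mix}=\alpha N$. If $\beta\ge1$ and $\tilde N$ is the least multiple of $2^{\beta-1}$ with $\tilde N\ge N$, then

$$\alpha N+\frac{N(N+1)}2\le M_{\rm mix}\le\alpha N+(1-2^{-\beta})\tilde N^2+\frac{\tilde N}2 .\tag{6}$$

The two bounds coincide for $\beta=1$.

*Proof:* See Appendix D.

The contrast of the algorithm eJADE(3,4) of [4] therefore requires exactly $N(N+3)/2$ fixed matrices. With several even orders, merging is better than pooling. For any fixed list of orders, at most $N^2+O(N)$ merged matrices are needed, whereas pooling optimal sets uses $\alpha N+\beta n$.

## V. APPROXIMATE REPRODUCTION OF THE CONTRAST

At odd $d$, Proposition 2 shows that allowing an error saves nothing. At even $d$ there is a tradeoff, which we determine up to constants for each fixed order.

**Proposition 6:** Let $d$ be even and $0<\varepsilon\le1/(2\gamma_p)$. Then

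$$\min\left\{\frac{N}{256\,d^2\gamma_p^2\varepsilon^2},\ \frac{N^2}{6400\,d^4}\right\}\le M(\varepsilon)\le\min\left\{\left\lceil\frac{1600N}{\varepsilon^2}\right\rceil,\ \frac{N(N+1)}2\right\}.$$

*Proof:* See Appendix E.

The upper bound is the standard restricted isometry estimate for low-rank matrices [16]. The lower bound shows that, at a fixed even order, no design of the probes improves on it by more than a constant factor. In particular, an accuracy of order $N^{-1/2}$ already requires a number of matrices of order $N^2$.

The constants of the lower bound deteriorate with $d$. A weaker bound that is free of $d$ follows from Proposition 3 with $j=\min(N,\lfloor1/(2\gamma_p\varepsilon)\rfloor)$. In the same range of $\varepsilon$, it reads

$$M(\varepsilon)\ge\min\{N/(8\gamma_p\varepsilon),\ N^2/2\}.\tag{7}$$

## VI. EXAMPLES

The table gives the number of fixed matrices for exact reproduction with $N=10$ sources.

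| Orders | Using symmetry only | Optimal under the model |
|---|---|---|
| 3 | 10 | 10 |
| 4 | 55 | 55 |
| 5 | 220 | 10 |
| 6 | 715 | 55 |
| 7 | 2002 | 10 |
| 8 | 5005 | 55 |
| 3, 4, 5 | 285 | 75 |
| 3, 4, 5, 6 | 1000 | between 75 and 100 |

It is instructive to try to imitate the odd-order construction at an even order. The map $f(u)=|u|^{d-2}u_1u$ has only $N$ components and preserves orthogonality. However, it vanishes when $u_1=0$, so a source whose column lies in that hyperplane contributes nothing to the matrices.

Normalizing this map gives $\mathrm{sign}(u_1)u$. The normalized map is even and preserves almost every orthonormal basis, but it is discontinuous. Proposition 3 shows that avoiding both defects raises the number of components from $N$ to $N(N+1)/2$.

## VII. CONCLUSION

Under the real whitened model, the number of fixed matrices needed for Moreau's any-order JADE contrast is $N$ or $N(N+1)/2$, according to the parity of the order. At even orders we have found the exact error at which the first matrix can be saved, and the full tradeoff up to constants for each fixed order.

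Two questions remain open. We do not know whether the rate $N/\varepsilon^2$ holds with a constant independent of the order, since (7) gives only $N/\varepsilon$. For two or more even orders, the bounds in (6) differ asymptotically by the factor $2-2^{1-\beta}$. The results also make no claim about finite samples, on which two sets of probes that agree under the model can give different estimators.

## APPENDIX A
## PROOF OF PROPOSITION 1

*Part 1.* Since $p\ge2$ and $S$ is orthogonal,

$$\sum_k|W_{\ell k}|\le\sum_{i,k}S_{i\ell}^2S_{ik}^2=1 .$$

Thus $\rho_\ell=1-\sum_k|W_{\ell k}|$ is nonnegative. At $H=V^T$ we have $W=I$. If $s_{\ell k}=\pm1$ is a sign of $W_{\ell k}$, then (3) gives

$$\Delta_{\mathcal D}=\sum_\ell\rho_\ell|\lambda_\ell|^2+\sum_{\ell<k}|W_{\ell k}|\,|\lambda_\ell-s_{\ell k}\lambda_k|^2,$$

$$\Delta_{\mathcal G}=\sum_\ell\rho_\ell\kappa_\ell^2+\sum_{\ell<k}|W_{\ell k}|\,(\kappa_\ell^2+\kappa_k^2).$$

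When $f$ is $\varepsilon$-orthonormal, (4) holds term by term.

*Part 2.* Complete a given orthonormal pair $v_1,v_2$ to a matrix $V$. By Section II, (4) holds for all $\kappa\in\mathbb R^N$.

Let $p=2$. If $S$ is the rotation by $\pi/4$ in the coordinate plane $(\ell,k)$, then

$$\Delta_{\mathcal D}=\tfrac12|\lambda_\ell-\lambda_k|^2,\qquad\Delta_{\mathcal G}=\tfrac12(\kappa_\ell^2+\kappa_k^2).\tag{8}$$

Taking $(\ell,k)=(1,2)$ and varying $\kappa_1,\kappa_2$ proves both assertions.

Now let $p\ge3$, and write the Gram matrix of $f(v_1),f(v_2)$ as $I+F$. If $\kappa_3=\dots=\kappa_N=0$, then (4) becomes

$$\Big|\sum_{\ell,k\le2}\kappa_\ell\kappa_kF_{\ell k}(\delta_{\ell k}-W_{\ell k})\Big|\le\varepsilon\sum_{\ell\le2}\kappa_\ell^2(1-W_{\ell\ell}).$$

Choose $S$ with first two columns $(1,1,1,0,\dots,0)^T/\sqrt3$ and $(1,1,-2,0,\dots,0)^T/\sqrt6$. Then $W_{11},W_{22}<1$ and

$$|W_{12}|=|2+(-2)^p|\,18^{-p/2}\ge\tfrac12(2/9)^{p/2}.$$

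The choices $(\kappa_1,\kappa_2)=(1,0)$ and $(0,1)$ give $|F_{11}|,|F_{22}|\le\varepsilon$. Subtracting the sums obtained for $(1,1)$ and $(1,-1)$ gives $4|F_{12}W_{12}|\le4\varepsilon$. The spectral norm of $F$ is therefore at most $(1+2(9/2)^{p/2})\varepsilon\le3^p\varepsilon$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 3

We use the following standard parity principle [17], in the form stated in [10, Lemma 2.1].

*Let a finite group act freely and smoothly on a closed manifold, and linearly on a real vector space of the same dimension. Suppose that some smooth equivariant map from the manifold to the vector space has exactly one orbit of zeros, all nondegenerate. Then every continuous equivariant map between them has a zero.*

Let $O(N)$ be the orthogonal group. For an integer $k\ge0$, put

$$\mathcal X_k=\{(V,c,z)\in O(N)\times\mathbb R^N\times\mathbb R^k:\ |c|^2+|z|^2=1\}.$$

This is a closed manifold of dimension $n+k-1$. The variable $z$ is needed only in Appendix D.

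**Lemma 1:** Let $m<n+k$, and let $\Phi:\mathcal X_k\to\mathbb R^m$ be continuous. Assume that:

- (a) $\Phi$ is unchanged when a column of $V$ changes sign;
- (b) $\Phi$ is unchanged when the columns of $V$ and the entries of $c$ undergo the same permutation;
- (c) $\Phi(V,-c,-z)=-\Phi(V,c,z)$.

Then $\Phi$ has a zero.

*Proof:* After appending zero components, we may assume that $m=n+k-1$. The operations in (a)–(c) define an action of the product of the signed permutation group with $\{\pm1\}$. The action is free, because a signed permutation fixing $V$ is trivial and $(c,z)\ne0$. Let the first factor act trivially on $\mathbb R^m$ and the second by sign. Then $\Phi$ is equivariant, and it remains to construct a model map.

The map

$$\Psi(V,c,z)=(V\,\mathrm{diag}(c)\,V^T,\ z)$$

satisfies (a)–(c) and takes values in the unit sphere of $\mathrm{Sym}\times\mathbb R^k$. Fix a unit vector $c^0$ with distinct entries, and put $X_0=\mathrm{diag}(c^0)$ and $\xi=(X_0,0)$. Let $\Phi_0$ be the orthogonal projection of $\Psi$ onto $\xi^\perp\cong\mathbb R^m$.

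The zeros of $\Phi_0$ are the solutions of $\Psi=\pm\xi$. Since $X_0$ has simple eigenvalues, they form the single orbit of $(I,c^0,0)$.

A tangent vector at this point is a triple $(\Omega,\dot c,\dot z)$, with $\Omega$ skew-symmetric and $\dot c\perp c^0$. The differential of $\Phi_0$ sends it to

$$(\Omega X_0-X_0\Omega+\mathrm{diag}(\dot c),\ \dot z).$$

The off-diagonal entries of the first component are $(c^0_j-c^0_i)\Omega_{ij}$. The differential is thus injective, and hence bijective. By equivariance all the zeros are nondegenerate, and the parity principle applies. ∎

**Lemma 2:** Let $f$ be an even continuous map from the unit sphere of $\mathbb R^N$ to $\mathbb R^m$. Let $L$ be a subspace of $\mathrm{Sym}$ with $\dim L>m$. Then there are an orthonormal basis $v_1,\dots,v_N$ and a vector $c\ne0$ such that

$$\sum_\ell c_\ell v_\ell v_\ell^T\in L,\qquad\sum_\ell c_\ell f(v_\ell)=0 .$$

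*Proof:* Let $\Pi$ be the orthogonal projection of $\mathrm{Sym}$ onto $L^\perp$. Apply Lemma 1 with $k=0$ to

$$\Phi(V,c)=\Big(\Pi\sum_\ell c_\ell v_\ell v_\ell^T,\ \sum_\ell c_\ell f(v_\ell)\Big).$$

The target has dimension $n-\dim L+m<n$. Properties (b) and (c) are clear, and (a) holds because $f$ is even. ∎

The case $L=\mathrm{Sym}$ is the fact announced in Section I.

*Proof of Part 3.* Put $\eta=\gamma_p\varepsilon$ and $q=\min(2j,N)$. The hypothesis is $(q-1)\eta<1$, which implies $\eta<1$. The probe map of an $\varepsilon$-faithful set is $\eta$-orthonormal by Proposition 1.

Let $\Gamma$ be the Gram matrix of $f(u),f(v)$ for an orthonormal pair, and let $\sigma_1,\sigma_2$ be its eigenvalues. Since $\Gamma_{11}\Gamma_{22}\le(\sigma_1+\sigma_2)^2/4$,

$$\frac{\Gamma_{12}^2}{\Gamma_{11}\Gamma_{22}}=1-\frac{\sigma_1\sigma_2}{\Gamma_{11}\Gamma_{22}}\le\Big(\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\Big)^2\le\eta^2 .$$

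The normalized images of any $q$ orthonormal vectors therefore have a strictly diagonally dominant Gram matrix. So these images are linearly independent.

Let $L$ consist of the symmetric matrices whose lower right $(N-j,N-j)$ block is zero. Then $\dim L=jN-j(j-1)/2$, and every matrix in $L$ has rank at most $q$. If $m<\dim L$, Lemma 2 gives a nontrivial relation $\sum_\ell c_\ell f(v_\ell)=0$ with at most $q$ nonzero coefficients. This is a contradiction.

*Proof of Parts 1 and 2.* Part 1 follows from (5) and from Part 3 with $j=N$. For Part 2, take

$$f(u)=\sqrt{\frac N{N-1}}\;|u|^{d-2}\Big(uu^T-\frac{|u|^2}NI\Big).$$

Its values are traceless symmetric matrices, so it has $n-1$ components. For orthonormal $u$ and $v$, we have $|f(u)|=1$ and $\langle f(u),f(v)\rangle=-1/(N-1)$. Hence $f$ is $1/(N-1)$-orthonormal, and Proposition 1 applies. ∎

## APPENDIX C
## PROOF OF PROPOSITION 4

Lemma 2 with $L=\mathrm{Sym}$ gives $V$ and $c\ne0$ with $\sum_\ell c_\ell f(v_\ell)=0$. We first choose the source cumulants so that $\lambda_1,\dots,\lambda_N$ are affinely dependent.

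Suppose that $c$ has at least two nonzero entries. Choose $t\in\mathbb R^N$ with the same support and with $\sum_\ell t_\ell=0$. Put $\kappa_\ell=c_\ell/t_\ell$ on the support and $\kappa_\ell=1$ elsewhere. Then $\sum_\ell t_\ell\lambda_\ell=0$.

Suppose instead that only one entry, say $c_1$, is nonzero. Then $f(v_1)=0$. Put $\kappa_2=0$ and $\kappa_\ell=1$ otherwise, so that $\lambda_1=\lambda_2=0$.

In both cases A2 holds, and a small positive multiple of $\kappa$ is realized by actual sources.

We have $T(r)=\sum_\ell(\lambda_\ell)_r\,v_\ell v_\ell^T$ and $I=\sum_\ell v_\ell v_\ell^T$. Passing to a set of matrices in their span replaces each $\lambda_\ell$ by its image $\mu_\ell$ under one affine map. The points $\mu_\ell$ are thus affinely dependent.

If the new criterion were $c_1\mathcal J_R+c_0$, then (8) would give

$$|\mu_\ell-\mu_k|^2=c_1(\kappa_\ell^2+\kappa_k^2)\qquad(\ell\ne k).$$

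The points $\mu_\ell$ would then be congruent to the points $\sqrt{c_1}\,\kappa_\ell e_\ell$, where $(e_\ell)$ is the canonical basis. The latter points are affinely independent by A2, a contradiction. ∎

## APPENDIX D
## PROOF OF PROPOSITION 5

Write the probe map used at order $R_j$ as $\sqrt{\omega_j}f_j$, with $f_j:\mathbb R^N\to\mathbb R^m$. Let $\kappa_{j\ell}$ be $\sqrt{\omega_j}$ times the cumulant of order $R_j$ of source $\ell$. The criterion is given by the first formula in (3), with

$$\lambda_\ell=\sum_j\kappa_{j\ell}f_j(v_\ell).$$

The contrast is $\sum_{j,\ell}W_{\ell\ell}\kappa_{j\ell}^2$.

By Section II, the admissible arrays $(\kappa_{j\ell})$ contain an open set. Moreover, each $W_{\ell k}$ is positive for some $S$. Comparing coefficients shows that the criterion equals the contrast for every mixture if and only if

$$\{f_j(v_\ell)\}_{j,\ell}\ \text{is orthonormal for every orthonormal basis }(v_\ell).\tag{9}$$

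*Lower bounds.* Condition (9) gives $m\ge\alpha N$ at once. Now let $\beta\ge1$. Number the orders so that $f_1,\dots,f_\alpha$ are odd and $f_{\alpha+1}$ is even. For $z=(z_1,\dots,z_\alpha)\in(\mathbb R^N)^\alpha$, put

$$\Phi(V,c,z)=\sum_\ell c_\ell f_{\alpha+1}(v_\ell)+\sum_{j\le\alpha}\sum_\ell\langle z_j,v_\ell\rangle f_j(v_\ell).$$

This map satisfies (a)–(c) of Lemma 1 with $k=\alpha N$. By (9), $|\Phi|^2=|c|^2+|z|^2=1$, so $\Phi$ has no zero. Hence $m\ge n+\alpha N$.

*Upper bounds.* Give each odd order its own block of $N$ components, with the map of Proposition 2. The even orders share one further block, which we build from a classical Hurwitz–Radon family [18].

Start from the empty family in dimension $\tilde N/2^{\beta-1}$, and double the dimension $\beta-1$ times. At each step, replace every existing matrix $J$ by $\mathrm{diag}(J,-J)$ and add the matrix $\begin{pmatrix}0&-I\\I&0\end{pmatrix}$. This produces orthogonal, skew-symmetric, pairwise anticommuting matrices $J_1,\dots,J_{\beta-1}$ of size $\tilde N$. By induction, every nonempty product of distinct ones has trace zero.

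Put $J_0=I$, and regard $\mathbb R^N$ as a subspace of $\mathbb R^{\tilde N}$. Assign to the even orders the maps

$$g_j(u)=u\,(J_ju)^T,\qquad j=0,\dots,\beta-1,$$

each multiplied by the even power of $|u|$ that gives it the required degree. We have

$$\langle g_j(u),g_k(v)\rangle=\langle u,v\rangle\langle J_ju,J_kv\rangle .$$

Since $J_j^TJ_k$ is skew-symmetric for $j\ne k$, condition (9) holds.

It remains to bound the dimension spanned by these maps. Let $Z$ be the space of skew-symmetric matrices that anticommute with $J_1,\dots,J_{\beta-1}$. For $X\in Z$, every $XJ_j$ is skew-symmetric, so

$$\langle X,g_j(u)\rangle=u^TXJ_ju=0 .$$

The span thus has dimension at most $\tilde N^2-\dim Z$.

The space $Z$ is the common fixed space of the $\beta$ commuting involutions $X\mapsto-X^T$ and $X\mapsto-J_jXJ_j^T$, $1\le j<\beta$. Its dimension is the average of the traces of their $2^\beta$ products, which are as follows.

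- The identity has trace $\tilde N^2$.
- The other products of the form $X\mapsto\pm PXP^T$ have trace $\pm(\mathrm{tr}\,P)^2=0$.
- The remaining $2^{\beta-1}$ products have the form $X\mapsto\pm PX^TP^T$ with $P$ orthogonal. Their traces are $\pm\mathrm{tr}(P^2)\ge-\tilde N$.

Hence $\dim Z\ge2^{-\beta}\tilde N^2-\tilde N/2$, which proves (6). ∎

## APPENDIX E
## PROOF OF PROPOSITION 6

*Lower bound.* We use two classical inequalities. Bernstein's inequality [19] states that $\sup|g'|\le k\sup|g|$ for a trigonometric polynomial $g$ of degree at most $k$. The Poincaré inequality [20] states that $\mathrm{Var}\,\phi\le\mathsf E|\nabla\phi|^2/s$ for a smooth function $\phi$ on the unit sphere of $\mathbb R^{s+1}$, under the uniform law.

Let $\phi$ be a polynomial of degree at most $k$, restricted to the unit sphere of a hyperplane of $\mathbb R^N$. Bernstein's inequality along great circles gives $|\nabla\phi|\le k\sup|\phi|$. Since $N-2\ge N/3$, it follows that

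$$\mathrm{Var}\,\phi\le\frac{3k^2}{N}\sup|\phi|^2 .\tag{10}$$

Put $\eta=\gamma_p\varepsilon\le1/2$. Let $f$ be the probe map of an $\varepsilon$-faithful set of size $m$, and put $K(u,v)=\langle f(u),f(v)\rangle$. By Proposition 1, $|K|\le3/2$ on pairs of unit vectors, and $|K|\le\eta$ on orthonormal pairs.

Let $u$ and $v$ be independent uniform unit vectors, and write

$$u=w\cos\theta+v\sin\theta,\qquad w\perp v,\quad|w|=1,\quad|\theta|\le\pi/2 .$$

Then $(w,v)$ is a uniform orthonormal pair, independent of $\theta$. We denote the root mean square by $\|\cdot\|_2$. From $|\theta|\le\frac\pi2|\sin\theta|$, $\mathsf E\sin^2\theta=1/N$ and $\mathsf E\sin^4\theta\le3/N^2$, we get

$$\|\theta\|_2\le\frac{\pi}{2\sqrt N},\qquad\|\theta^2\|_2\le\frac{\sqrt3\,\pi^2}{4N}.\tag{11}$$

The function $t\mapsto K(w\cos t+v\sin t,v)$ is a trigonometric polynomial of degree at most $d$, bounded by $3/2$. Its derivative at $0$ is

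$$B(w,v)=\langle f'(w)v,\ f(v)\rangle,$$

where $f'$ is the Jacobian matrix of $f$. Bernstein's inequality and Taylor's formula give

$$|B(w,v)|\le\tfrac32d,\qquad|K(u,v)-K(w,v)-\theta B(w,v)|\le\tfrac34d^2\theta^2 .\tag{12}$$

Parity enters at this point. For fixed $w$, $B(w,v)$ is a homogeneous polynomial in $v$ of *odd* degree $d+1$. Its mean on the unit sphere of $w^\perp$ is therefore zero. By (10) and $d+1\le3d/2$,

$$\|B(w,v)\|_2\le4d^2/\sqrt N .\tag{13}$$

Let $\mu(v)=\mathsf E[K(w,v)\mid v]$. Applying (10) to $K(\cdot,v)$ on the unit sphere of $v^\perp$ gives

$$\|K(w,v)-\mu(v)\|_2\le2d\eta/\sqrt N .\tag{14}$$

Combining (11)–(14) and using the independence of $\theta$, we obtain

$$\|K(u,v)-\mu(v)\|_2\le\frac{2d\eta}{\sqrt N}+\Big(2\pi+\frac{3\sqrt3\,\pi^2}{16}\Big)\frac{d^2}N\le\frac{2d\eta}{\sqrt N}+\frac{10d^2}N .\tag{15}$$

We bound the left side from below by the trace argument behind Welch's inequality [21]. Let $\Sigma$ be the $(m,m)$ covariance matrix of $f(u)$. Both $w$ and $v$ are uniform, so

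$$1\le2(1-\eta)\le\mathsf E|f(w)-f(v)|^2\le4\,\mathrm{tr}\,\Sigma .$$

Since $u$ and $v$ are independent,

$$\|K(u,v)-\mu(v)\|_2^2\ge\mathsf E\,\mathrm{Var}(K(u,v)\mid v)=\mathsf E\,f(v)^T\Sigma f(v)\ge\mathrm{tr}(\Sigma^2)\ge\frac{(\mathrm{tr}\,\Sigma)^2}m\ge\frac1{16m}.$$

One of the two terms on the right of (15) is thus at least $1/(8\sqrt m)$. This gives $m\ge N/(256d^2\eta^2)$ or $m\ge N^2/(6400d^4)$, as required.

*Upper bound.* The bound $n$ comes from (5). For the other bound we give the usual net argument [16], in order to display the dependence on $\varepsilon$.

Let $m=\lceil1600N/\varepsilon^2\rceil$. Let $A:\mathrm{Sym}\to\mathbb R^m$ have independent centered Gaussian entries of variance $1/m$ in orthonormal bases. Define the quadrilinear form

$$Q(u_1,u_2,u_3,u_4)=\langle AX,AY\rangle-\langle X,Y\rangle,$$

where $X$ and $Y$ are the symmetric parts of $u_1u_2^T$ and $u_3u_4^T$. With $Z_\pm=(X\pm Y)/2$,

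$$Q=(|AZ_+|^2-|Z_+|^2)-(|AZ_-|^2-|Z_-|^2).$$

For unit arguments, $|Z_+|^2+|Z_-|^2\le1$. The standard bound $\Pr(|\chi_m^2/m-1|>t)\le2e^{-mt^2/8}$, valid for $0<t<1$, then gives

$$\Pr(|Q|>\varepsilon/4)\le4e^{-m\varepsilon^2/128}\le4e^{-12.5N}.$$

The unit sphere has a $1/8$-net of at most $17^N$ points. Since $4\cdot17^{4N}e^{-12.5N}\le4e^{-N}<1$, some $A$ satisfies $|Q|\le\varepsilon/4$ on all quadruples of net points. By multilinearity, the supremum over unit vectors satisfies $\sup|Q|\le\varepsilon/4+\frac12\sup|Q|$. Hence $\sup|Q|\le\varepsilon/2$.

Take $f(u)=|u|^{d-2}A(uu^T)$. For an orthonormal pair, each entry of the Gram matrix of the images is within $\varepsilon/2$ of the corresponding entry of $I$. So $f$ is $\varepsilon$-orthonormal, and Proposition 1 completes the proof. ∎
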